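\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{How many options does a paired comparison need?\\ Minimax accuracy in stochastic models with widely spread strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the attainable accuracy in stochastic paired comparison models depends on the number of options and on the thresholds between them. The noise distribution is known and satisfies a mild regularity condition. The strengths of $n$ objects fill, without large gaps, an interval whose length is of order $R\le n$. We make $N\ge Cn\log^2n$ adaptively chosen comparisons and measure the mean squared error up to the choice of origin and unit. With the best thresholds, the minimax risk is of order $(n+R^2)/N$ for two options, $(n+R\log R)/N$ for three or four options, and $n/N$ for any fixed number of options from five on. The last order could not be improved even by observing the latent real-valued differences. These rates follow from one formula that gives the risk, up to constants, for all thresholds not exceeding $R/16$. A single procedure attains it without knowing the thresholds. For equally spaced strengths and strictly log-concave noise, the same formula governs the asymptotic error of the maximum likelihood estimator in repeated round robins. Davidson's model with tie parameter $\nu>1$ is also covered.
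\end{abstract}

\section{Introduction}\label{sec:intro}

Paired comparisons are used to build a numerical scale for objects that cannot be measured directly. Whoever collects such data has to decide which answers to offer. One may allow only `worse' and `better', add `equal', or go on to `much worse' and `much better'. This choice has been examined experimentally \cite{BEUCK}, through Fisher information in psychometrics \cite{BURKNER}, and for ranking by counting \cite{XU}.

In the stochastic models that go back to Thurstone \cite{THURSTONE} and to Bradley and Terry \cite{BT}, an answer tells in which interval a noisy difference of strengths lies. Three-option models were introduced in \cite{GLENN,RAO,DAVIDSON}, and models with more options in \cite{AGRESTI}. The thresholds between the intervals are usually unknown and are estimated together with the strengths.

The first question about such data is whether the maximum likelihood estimate exists and is unique, that is, whether the data are evaluable. Ford \cite{FORD} answered it for the Bradley--Terry model. Gyarmati, Mih\'alyk\'o, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o \cite{GYARMATI} answered it for three options and an unknown threshold; see \cite{SABLICA} for general categorical models. In the criterion of \cite{GYARMATI}, `equal' decisions create new connections between the objects, and cycles decide whether the threshold can be estimated. This suggests a quantitative question: \emph{how much accuracy can an additional option bring?}

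If the strengths stay in a bounded interval, the gain is at most a constant factor \cite{SHAH}. We show that the answer is different when the strengths are widely spread, as they are in a long arithmetic sequence. (Arithmetic sequences are the test cases of \cite{GYARMATI}.) Suppose that $n$ strengths fill an interval whose length is of order $R\le n$ without large gaps, that the noise distribution is known and regular, and that $N\ge Cn\log^2n$ pairs may be chosen adaptively. With the best thresholds, the minimax mean squared error up to origin and unit has the following order.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Options & 2 & 3 or 4 & 5 or more & real-valued answers\\\hline
Risk & $(n+R^2)/N$ & $(n+R\log R)/N$ & $n/N$ & $n/N$\\\hline
\end{tabular}
\end{center}
For $R=n$, the third option gains a factor $n/\log n$ and the fifth a further factor $\log n$. The fourth option, and any option after the fifth, changes only the constant.

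The reason is geometric. A comparison carries appreciable information only when the difference of the two strengths is near a threshold. With two options these are the pairs of close objects. They form a chain, along which errors accumulate. A threshold $d$ adds the pairs at a distance of about $d$, and steps of lengths $1$ and $d$ arrange the objects in a two-dimensional grid. With $s$ options the grid can have dimension $\lceil s/2\rceil$. Dimension three is the first in which effective resistances are bounded, and it is reached at $s=5$.

The paper is organized as follows. Section \ref{sec:models} describes the models. In Section \ref{sec:acc} we review earlier results and state the main theorem, which treats general thresholds. Section \ref{sec:eff} compares the numbers of options and treats maximum likelihood estimation. Section \ref{sec:sum} is a short summary. All proofs are in the Appendix.

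\section{The investigated models}\label{sec:models}

\subsection{Thurstone motivated models}

The objects $1,\dots,n$ have strengths $m=(m_1,\dots,m_n)\in\R^n$. Let $s\ge2$ be the number of options and $r=\lfloor(s-1)/2\rfloor$. The \emph{thresholds} are $d=(d_1,\dots,d_r)$ with $0<d_1<\dots<d_r$. The set $\cC$ of \emph{cut points} consists of $\pm d_1,\dots,\pm d_r$, together with $0$ if $s$ is even. It divides $\R$ into $s$ intervals. When $j$ is compared with $i$, we learn which interval contains
\begin{equation}\label{eq:latent}
m_j-m_i+\eta .
\end{equation}
Each comparison has its own independent $\eta$, with a known distribution function $F$. We assume that the density $f$ is positive, even and continuously differentiable, and that
\begin{equation}\label{eq:F}
\int(1+x^4)\frac{f'(x)^2}{f(x)}\,dx<\infty .
\end{equation}
The Gaussian and logistic distributions qualify. If $s=2$, there are no thresholds, and all conditions on them are void.

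\subsection{Davidson's model}

Here $s=3$. With $z=m_j-m_i$, the probabilities $p_-,p_0,p_+$ that $j$ is judged worse than, equal to, or better than $i$ are proportional to
\[
e^{-z/2},\qquad \nu,\qquad e^{z/2}.
\]
We consider $\nu>1$ and put $r=1$, $d_1=2\log\nu$ and $\cC=\{-d_1,d_1\}$. The most probable answer changes at these two points. All results below apply to this model as well.

\subsection{Strengths, procedures and error}

Throughout, $R$ is an integer with $32\le R\le n$.

\begin{definition}[Admissible strengths]
The set $\cM(n,R)$ consists of those $m\in\R^n$ for which $R/2\le\max_i m_i-\min_i m_i\le R$ and, after sorting, consecutive strengths differ by at most $2$.
\end{definition}

The order of the objects is unknown, and the strengths may be clustered very unevenly. In Thurstone motivated models the number $2$ is only a normalization, since $F$ can be rescaled.

A \emph{procedure} makes at most $N$ comparisons of distinct objects and returns an estimate $\widehat m\in\R^n$. Each pair may depend on the earlier answers and on auxiliary randomization. We regard the strengths as an interval scale and use the loss
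\begin{equation}\label{eq:loss}
\ell(\widehat m,m)=\inf_{\alpha\in\R,\ \beta>0}\ \frac1n\sum_{i=1}^n(\alpha+\beta\widehat m_i-m_i)^2 .
\end{equation}
Note that $\ell\le R^2$ on $\cM(n,R)$. Proposition \ref{prop:unit} explains why the unit $\beta$ is left free.

The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $F$ and $s$. In Davidson's model they are absolute. They never depend on $n,R,N,m$ or $d$.

\section{The attainable accuracy}\label{sec:acc}

\subsection{Previously known results}

Shah et al.\ \cite{SHAH} studied strengths in a fixed bounded interval. When all pairs are compared equally often, they obtained the minimax mean squared error $n/N$ both for two options and for real-valued answers. Their constants for two options depend on the length of the interval. Consistency and asymptotic normality with several options and growing $n$ were proved in \cite{HAN,HANII}, with thresholds given in advance.

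For two options and a given comparison graph, the error has been related to effective resistance; see \cite{HOS} and, for recent results on general graphs, \cite{HANIII}. For real-valued differences on a given grid, it is known that the variance grows linearly, grows logarithmically, or stays bounded in dimensions one, two and three \cite{BAROOAH}. In our problem no graph is given: every pair is available, and the geometry is created by the options. To our knowledge, no earlier result shows that the number of options changes the order of the minimax risk.

\subsection{The main result: the minimax risk for general thresholds}

\begin{definition}[Step length and resistance of the thresholds]\label{def:G}
Let $D_0=1$ and $D_k=\lceil d_k\rceil$ for $1\le k\le r$. The step length of an integer $z$ is
\[
\|z\|=\min\Big\{\sum_{k=0}^r|a_k| : z=\sum_{k=0}^r a_kD_k,\ a_k\in\mathbb Z\Big\}.
\]
Put $V(t)=\#\{z\in\{0,\dots,R\}:\|z\|\le t\}$ and $T=\max_{0\le z\le R}\|z\|$. The resistance of the thresholds is
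\[
G=G(R,d)=\sum_{t=1}^{T}\frac{t}{V(t)} .
\]
\end{definition}

Since $V(1)\le r+2$ and $V(t)>t$ for integers $t\le R$, we always have $1\lesssim G\le T\le R$.

\begin{theorem}\label{thm:main}
In each model of Section \ref{sec:models} there are constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $N\ge Cn\log^2n$, there is a procedure, using neither $R$ nor $d$, for which
\[
\E\,\ell(\widehat m,m)\le C\,\frac{n+R\,G(R,d)}{N}
\]
whenever $32\le R\le n$, $m\in\cM(n,R)$ and $d_r\le R/16$.
\item[(b)] Let $32\le R\le n\le N$ and let $d$ be arbitrary. Every procedure, even one that uses $R$ and $d$, satisfies
\[
\sup_{m\in\cM(n,R)}\E\,\ell(\widehat m,m)\ge c\,\frac{n+R\,G(R,d)}{N}.
\]
\end{itemize}
\end{theorem}

Thus, under the conditions of (a), estimating the thresholds costs only a constant factor in the loss \eqref{eq:loss}. It does affect the unit of the scale, and no number of options helps with that.

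\begin{proposition}\label{prop:unit}
Fix $d$, and suppose that the thresholds are $(1+\tau)d$ with unknown $|\tau|\le1/8$. If $\beta=1$ is prescribed in \eqref{eq:loss}, then every procedure has risk $\gtrsim R^2/N$ for some such $\tau$ and some $m\in\cM(n,R)$.
\end{proposition}

The proofs use several known ideas. The sum $\sum t/V(t)$ and the method of random paths are familiar from random walks and electrical networks \cite{LP}. The search for informative pairs is modelled on the randomized quicksort for matching nuts and bolts (see \cite{ALON}). Bias is reduced by the randomized multilevel method of Blanchet and Glynn \cite{BG}. The lower bound starts from the van Trees inequality \cite{VT,GL}.

\section{Efficiency of the different numbers of options}\label{sec:eff}

Evaluating $G$ gives the table of the Introduction.

\begin{corollary}\label{cor:options}
Let $32\le R\le n$ and $N\ge Cn\log^2n$. Put
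\[
\varrho_2=\frac{n+R^2}{N},\qquad \varrho_3=\varrho_4=\frac{n+R\log R}{N},\qquad \varrho_s=\frac nN\quad(s\ge5).
\]
With $s$ options and any thresholds, every procedure has worst-case risk $\gtrsim\varrho_s$ on $\cM(n,R)$. If $d_r\le R/16$, the procedure of Theorem \ref{thm:main} has risk $\lesssim\varrho_s$ in each of the following cases:
\begin{itemize}
\item $s=2$;
\item $s\in\{3,4\}$, and $d_1$ is within a factor $2$ of $R^{1/2}$;
\item $s\ge5$, and two of the thresholds are within a factor $2$ of $R^{1/3}$ and $R^{2/3}$, respectively.
\end{itemize}
The lower bound of order $n/N$ remains valid if the real number \eqref{eq:latent} is observed in every comparison.
\end{corollary}

So five is the smallest number of options that matches the order of real-valued answers for all $R\le n$. Only the orders of magnitude of the thresholds matter. For $R\le\sqrt n$, two options are already enough. With one threshold, the whole dependence on its value is explicit.

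\begin{corollary}\label{cor:three}
Let $s\in\{3,4\}$, $32\le R\le n$, $N\ge Cn\log^2n$ and $d_1\le R/16$. The minimax risk on $\cM(n,R)$ is of order
\[
\frac1N\Big(n+R\log R+\frac{R^2}{(1+d_1)^2}+d_1^2\Big),
\]
and this order is attained without knowing $d_1$.
\end{corollary}

An `equal' option that is only as wide as the noise therefore does not improve the order. An optimal width is the geometric mean of the noise level and the range of the strengths.

Finally, the effect is not a product of adaptivity or of a special estimator. It also appears when strengths and thresholds are estimated jointly by maximum likelihood from a fixed schedule.

\begin{theorem}\label{thm:mle}
Consider Davidson's model with $\nu>1$, or a Thurstone motivated model in which, in addition, $f$ is twice continuously differentiable and strictly log-concave. Fix $n\ge32$, $m=(0,1,\dots,n-1)$ and $d$ with $d_r\le n/16$. Let every pair be compared $L$ times. As $L\to\infty$, the data are evaluable with probability tending to one. For the joint maximum likelihood estimate, $L\,\ell(\widehat m,m)$ converges in distribution to a random variable with expectation $\asymp G(n,d)$.

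For the best thresholds, this expectation is of order $n$ with two options, $\log n$ with three or four, and $1$ with five or more.
\end{theorem}

\section{Summary}\label{sec:sum}

We determined the order of the minimax risk in paired comparison models with any fixed number of options, for strengths without large gaps and thresholds up to $R/16$. For widely spread strengths the decisive options are the third and the fifth. The gains require thresholds that are large compared with the noise, but their values need not be known.

Some questions remain. We assumed that the noise distribution is known and is the same for all pairs. For $n\le N<Cn\log^2n$ we proved only the lower bound. Theorem \ref{thm:mle} is asymptotic in the number of rounds, and it would be useful to know how many rounds maximum likelihood needs to reach this accuracy.

\appendix
\section{Appendix}

We write $|\cdot|$ for the Euclidean norm and for cardinality.

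\subsection{Preliminaries}

\subsubsection{The information in one answer}

Let $p(z)$ be the vector of the probabilities of the options when $m_j-m_i=z$, and let $\cI(z)=\sum_kp_k'(z)^2/p_k(z)$. The proof of Theorem \ref{thm:main} uses the models only through the following lemma.

\begin{lemma}\label{lem:model}
\begin{itemize}
\item[(i)] $\cI(z)\lesssim(1+\dist(z,\cC))^{-4}$.
\item[(ii)] Let $\Lambda>0$ and $\gamma\in\cC$. There is a $C^2$ function $g$ on the closed probability simplex such that $g(p(z))$ equals $z-\gamma$ if $|z-\gamma|\le\Lambda$, is at least $\Lambda$ if $z-\gamma\ge\Lambda$, and is at most $-\Lambda$ if $z-\gamma\le-\Lambda$. It depends on the position of $\gamma$ in $\cC$, but not on the values of the thresholds.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\dist(z,\cC)$.

\emph{Thurstone motivated models.} Let $S_1,\dots,S_s$ be the intervals of the options, shifted by $-z$. Then $p_k=\int_{S_k}f$ and $p_k'=-\int_{S_k}f'$. By the Cauchy--Schwarz inequality, $p_k'^2/p_k\le\int_{S_k}f'^2/f$, so $\cI$ is bounded. Let $\rho\ge1$. One interval $S_k$ contains $(-\rho,\rho)$, and the others together contribute at most $\omega=\int_{|x|\ge\rho}f'^2/f\lesssim\rho^{-4}$. For that one interval, $p_k\ge F(1)-F(-1)$, and $\int f'=0$ gives $p_k'^2\le(\int_{|x|\ge\rho}|f'|)^2\le\omega$. This proves (i).

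The options above $\gamma$ have total probability $F(z-\gamma)$. For (ii), apply to this sum a nondecreasing $C^2$ function on $[0,1]$ that agrees with $F^{-1}$ on $[F(-\Lambda),F(\Lambda)]$.

\emph{Davidson's model.} Here $4\cI(z)$ is the variance of the answer coded by $-1,0,1$. The most probable answer has probability at least $1-2e^{-\rho/2}$, which gives (i).

For (ii) we may take $\gamma=d_1$, by symmetry. We have $p_+/p_0=e^{(z-\gamma)/2}$ and $p_-/p_0\le e^{(\gamma-z)/2}$. Hence $p_0,p_+\ge e^{-\Lambda}/3$ if $|z-\gamma|\le\Lambda$, and $p_+\ge1/3$ if $z\ge\gamma$. Let $h_\varepsilon$ be smooth, with $h_\varepsilon(x)=x$ for $x\ge2\varepsilon$ and $\max(x,\varepsilon)\le h_\varepsilon(x)\le2\varepsilon$ otherwise. With $\varepsilon=e^{-\Lambda}/6$ and $\varepsilon'=\varepsilon e^{-\Lambda/2}/2$, the function $g=2\log\big(h_{\varepsilon'}(p_+)/h_\varepsilon(p_0)\big)$ has the three required properties.
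\end{proof}

\subsubsection{The geometry of the thresholds}

In this part $I=\{0,\dots,Q\}$, where $Q$ is an integer with $R/4\le Q\le R$. The function $\|x-y\|$ is a metric on $I$, with balls $B(x,t)=\{y\in I:\|y-x\|\le t\}$.

\begin{lemma}\label{lem:vol}
For $x\in I$ and $t>0$ we have $V(2t)\lesssim|B(x,t)|\le2V(t)$. In particular, $V(2t)\lesssim V(t)$.
\end{lemma}

\begin{proof}
The upper bound is clear. Each $z$ counted by $V(2t)$ has a representation with $(a_0,\dots,a_r)\in[-2t,2t]^{r+1}$. Cut this cube into cubes of side $t/(r+1)$, and cut $[0,R]$ into eight equal intervals. By the pigeonhole principle there is a set $P$ of $\gtrsim V(2t)$ integers such that $\|z-z'\|\le t$ and $|z-z'|\le Q/2$ for $z,z'\in P$. One of the translates $x+P-\min P$ and $x+P-\max P$ lies in $I$, and hence in $B(x,t)$.
\end{proof}

For $U:I\to\R$ and $\delta\in\R^r$, put $\delta_0=0$ and
\[
\cE(U,\delta)=\sum_{k=0}^r\ \sum_{x,\,x+D_k\in I}\big(U(x+D_k)-U(x)-\delta_k\big)^2 .
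\]
Later $U$ will be the error in the strengths and $\delta$ the error in the thresholds. The next lemma says that $\delta$ acts essentially as a change of unit.

\begin{lemma}\label{lem:energy}
Let $D_r\le Q/4$ and $\tau=\delta_r/D_r$. Then
\[
\tau^2\lesssim\frac{\cE(U,\delta)}R\qquad\text{and}\qquad\big(U(x)-U(0)-\tau x\big)^2\lesssim G\,\cE(U,\delta)\quad(x\in I).
\]
\end{lemma}

\begin{proof}
\emph{Reduction to $\delta=0$.} Let $\sigma_k(x)=U(x+D_k)-U(x)-\delta_k$. For integers $0\le x\le Q/2$,
\[
\sum_{j=0}^{D_r-1}\big(U(x+j+D_k)-U(x+j)\big)=\sum_{j=0}^{D_k-1}\big(U(x+j+D_r)-U(x+j)\big).
\]
Therefore $D_r\delta_k-D_k\delta_r=\sum_{j<D_k}\sigma_r(x+j)-\sum_{j<D_r}\sigma_k(x+j)$. Averaging over $x$ and dividing by $D_r$, we get
\[
|\delta_k-\tau D_k|\le\frac2Q\Big(\sum_y|\sigma_r(y)|+\sum_y|\sigma_k(y)|\Big)\lesssim\sqrt{\cE(U,\delta)/R}.
\]
The case $k=0$ is the first claim. It also follows that $U'(x)=U(x)-\tau x$ satisfies $\cE(U',0)\lesssim\cE(U,\delta)$. So it suffices to prove, for every $U$ with mean $\overline U$ over $I$, that
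\begin{equation}\label{eq:point}
(U(x)-\overline U)^2\lesssim G\,\cE(U,0).
\end{equation}

\emph{Paths.} Call the pairs $\{y,y+D_k\}\subset I$ edges. For each $z>0$ fix a shortest representation and order its $\|z\|$ steps as follows. Take a negative step if one remains and the current sum is at least $D_r$. Otherwise take a positive step if one remains, and a negative step if not. All partial sums then lie in $[0,\max(z,2D_r)]$.

Join $y$ to $y+z\in I$ by these steps if the path stays in $I$. If it does not, then $z<2D_r$ and $y>Q-2D_r\ge2D_r$. In that case the negated steps lead from $y+z$ to $y$ within $I$, and we use them. For given $z$, the resulting paths together use any fixed edge at most $2\|z\|$ times, because the edge, the choice of pattern and the position of the step determine $y$.

\emph{Averaging.} Let $B_j=B(x,2^j)$, and let $j_*\ge0$ be least with $2^{j_*}\ge T$. Then $B_{-1}=\{x\}$ and $B_{j_*}=I$. Let $\theta_j(e)$ be the expected number of uses of the edge $e$ by the path between independent uniform points of $B_{j-1}$ and $B_j$. These points are at distance at most $2^{j+1}$. By Lemma \ref{lem:vol},
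\[
\sum_e\theta_j(e)\le2^{j+1},\qquad\max_e\theta_j(e)\lesssim\frac{2^jV(2^{j+1})}{|B_{j-1}||B_j|}\lesssim\frac{2^j}{V(2^j)}.
\]
Hence $\theta=\sum_{j=0}^{j_*}\theta_j$ satisfies
\[
\sum_e\theta(e)^2\le2\sum_{i\le j}\Big(\sum_e\theta_i(e)\Big)\max_e\theta_j(e)\lesssim\sum_{j=0}^{j_*}\frac{4^j}{V(2^j)}\lesssim G .
\]
For the last step, compare the term $j\ge1$ with the terms $2^{j-2}<t\le2^{j-1}$ of $G$, and the term $j=0$ with $t=1$. Telescoping the means of $U$ over the sets $B_j$ gives $|U(x)-\overline U|\le\sum_{e=\{y,y'\}}\theta(e)|U(y)-U(y')|$. Now \eqref{eq:point} follows from the Cauchy--Schwarz inequality.
\end{proof}

The converse estimate holds for every allocation of weights to pairs. This will allow us to handle adaptive procedures. For a quadratic form $J$ and a subspace $W$, let $J_W$ be the symmetric operator on $W$ that represents the restriction of $J$.

\begin{lemma}\label{lem:trace}
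Let $Q\ge R/2$ and $J(u)=\sum_{x<y}w_{xy}(u(y)-u(x))^2$ on $\R^I$, where $w_{xy}\ge0$ and $\sum_{x<y} w_{xy}\|y-x\|^2\le S$. If $W\subset\R^I$ has codimension at most $3$ and $J_W$ is invertible, then
\[
\tr J_W^{-1}\gtrsim R^2G/S .
\]
\end{lemma}

\begin{proof}
Since $\tr J_W\le2S$, we have $\tr J_W^{-1}\ge(\dim W)^2/(2S)\gtrsim R^2/S$. This settles the case $T<12$, in which $G<12$.

Let $T\ge12$ and let $t$ be an integer with $1\le t\le T/12$. Every integer in $[0,R]$ is a sum of two elements of $I$, so $\max_I\|x\|\ge T/2\ge6t$. As $\|x\|$ changes by at most one between consecutive integers, it takes the values $0,2t,4t,6t$ on $I$. Thus a largest subset $P\subset I$ with mutual distances at least $2t$ has $M\ge4$ elements. The balls $B(a,2t)$, $a\in P$, cover $I$, so $M\gtrsim R/V(t)$.

The functions $u_a(x)=\max(t-\|x-a\|,0)$, $a\in P$, have disjoint supports. By Lemma \ref{lem:vol}, $|u_a|^2\ge(t/2)^2|B(a,t/2)|\gtrsim t^2V(t)$. Also $\sum_a(u_a(y)-u_a(x))^2\le2\|y-x\|^2$, whence $\sum_aJ(u_a)\le2S$. The trace of $J$ on the span of the $u_a$ is therefore $\lesssim S/(t^2V(t))$.

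The intersection of this span with $W$ has dimension at least $M-3\ge M/4$, and the trace on it is no larger. At least half of the eigenvalues on the intersection are at most twice their mean. By the min--max principle, $J_W$ has at least $M/8\gtrsim R/V(t)$ eigenvalues not exceeding $\kappa/t^2$, where $\kappa=CS/R$.

For $\lambda>0$, the positive integers $t$ with $t^2\le\kappa/\lambda$ have sum at most $\kappa/\lambda$. Summing over the eigenvalues $\lambda$ of $J_W$ gives
\[
\kappa\tr J_W^{-1}\gtrsim R\sum_{t\le T/12}\frac t{V(t)}\gtrsim RG .
\]
In the last step we used that $V$ is nondecreasing. Indeed, with $t_1=\lfloor T/12\rfloor\ge T/24$, the retained terms sum to at least $t_1^2/(2V(t_1))$ and the omitted ones to at most $T^2/V(t_1)$.
\end{proof}

\subsection{The upper bound}

We prove Theorem \ref{thm:main}(a). For the analysis, assume $\min_im_i=0$. Define the \emph{offsets}
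\[
o_\gamma(i,j)=m_j-m_i-\gamma\qquad(\gamma\in\cC).
\]
The procedure finds pairs with bounded offsets, measures these offsets, and applies least squares. If a step cannot be carried out or would exceed the budget, it returns $\widehat m=0$. Events of probability $\lesssim N^{-2}$ can be ignored, since they add $\lesssim R^2/N^2\le n/N$ to the risk.

\subsubsection{Probes}

Take the functions $g$ of Lemma \ref{lem:model} with $\Lambda=103$, and let $H=\lfloor\sqrt{N/(6sn)}\rfloor$. By choosing $C$ in the theorem large, we make $H/\log n$ as large as we wish. A \emph{probe} of $o_\gamma(i,j)$ makes $H$ new comparisons and returns $g(\widehat p)$, where $\widehat p$ is the vector of relative frequencies. It is \emph{accurate} if $|g(\widehat p)-g(p)|\le1/8$. By Hoeffding's inequality this fails with probability $\lesssim e^{-cH}$, conditionally on the past.

We also need the offsets $o_\gamma(i,i)=-\gamma$, although an object cannot be compared with itself. It suffices to treat $\gamma>0$. At the start, probe $o_\gamma(1,b)$ and $o_\gamma(b,1)$ for all $b\ne1$, and keep the $b$ for which the larger of the two results is smallest. Some other object is within $2$ of $m_1$. So, if the probes are accurate, the chosen $b$ satisfies
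\[
|m_b-m_1|-\gamma\le\max(2-\gamma,-103)+1/4 .
\]
Thus either $|m_b-m_1|\le9/4$, or both offsets are below $-102$. The two offsets have mean $-\gamma$. In either case the mean of the two corresponding values $g(p)$ equals $-\gamma$ if $\gamma\le100$ and is at most $-100$ otherwise. We use this mean, computed from comparisons of $1$ and $b$, whenever $o_\gamma(i,i)$ is required. From now on, every offset has a function $g$ as in Lemma \ref{lem:model}(ii), with $\Lambda=100$.

\subsubsection{Finding the informative pairs}

A \emph{task} consists of a nonempty set $X$ of objects and sets $Y_\gamma$ of objects, $\gamma\in\cC$. In the first task each of these sets contains all objects. A task is processed as follows.
\begin{enumerate}
\item Choose a \emph{pivot} $v\in X$ uniformly at random. Probe $o_\gamma(v,j)$ for all $\gamma$ and all $j\in Y_\gamma$. For each $\gamma$, if some result lies in $[-2,2]$, call one such $j$ the \emph{$\gamma$-partner} of $v$.
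\item Fix one partner $j$ of $v$, with its $\gamma$. For $i\in X\setminus\{v\}$, probe $o_\gamma(i,j)$ and estimate $m_i-m_v$ from
\begin{equation}\label{eq:diff}
m_i-m_v=o_\gamma(v,j)-o_\gamma(i,j).
\end{equation}
If the estimate lies in $[-2,2]$, \emph{attach} $i$ to $v$. Otherwise put $i$ in $X^-$ or $X^+$ according to the sign of the estimate. Attach $v$ to itself.
\item Split each $Y_\gamma$ into $Y_\gamma^-$ and $Y_\gamma^+$ according to whether the result in step 1 was negative or not. The tasks of the next level are $(X^\pm,(Y^\pm_\gamma))$, omitting those with empty $X^\pm$.
\end{enumerate}
We allow $H$ levels. Within a level the sets $X$ are disjoint, and so are the sets $Y_\gamma$ for each $\gamma$. A level therefore uses at most $sn$ probes. With the initial probes, this makes at most $sn(H+1)H\le N/3$ comparisons.

Suppose that the probes are accurate. We claim that in every task
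\begin{equation}\label{eq:inv}
i\in X\ \text{ and }\ |o_\gamma(i,j)|\le1\quad\Longrightarrow\quad j\in Y_\gamma .
\end{equation}
This is true for the first task. Every point of $[0,\max m]$ is within $1$ of a strength. So \eqref{eq:inv} implies that $v$ gets a $\gamma$-partner whenever $m_v+\gamma\in[0,\max m]$. As $d_r\le R/16$, this happens for at least one $\gamma$, and step 2 can be carried out. The estimate in step 2 has error at most $1/4$, unless both it and the true value exceed $97$ in absolute value and have the same sign. Hence $i\in X^+$ implies $m_i-m_v>7/4$. If also $|o_\gamma(i,j)|\le1$, then $o_\gamma(v,j)>3/4$, so $j\in Y_\gamma^+$. The case of $X^-$ is symmetric, and \eqref{eq:inv} follows by induction.

The sets $X^-$ and $X^+$ lie on opposite sides of a uniform pivot, and the larger side has expected size at most $3|X|/4$. The probability that all probes are accurate and a given object is unattached after $H$ levels is therefore at most $n(3/4)^H$. The total probability of an inaccurate probe or an unfinished task is
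\[
\lesssim nHe^{-cH}+n^2(3/4)^H\lesssim N^{-2},
\]
because $N\asymp nH^2$ and $H/\log n$ is large.

We now condition on the outcome of a successful search. It has the following properties.
\begin{itemize}
\item The pivots $v_1,\dots,v_q$ are known in increasing order, and their strengths are more than $1$ apart.
\item Each object $i$ is attached to a pivot $i^*$ with $|m_i-m_{i^*}|\le3$. Hence every point of $[0,\max m]$ is within $4$ of the strength of a pivot, and $q\asymp R$.
\item If $m_v+d_k\le\max m$, the pivot $v$ has a $d_k$-partner. The offset between a pivot and any of its partners is at most $3$ in absolute value.
\end{itemize}

\subsubsection{Measuring the offsets}

We measure the following $O(R)$ quantities:
\begin{align}
&m_{v_{a+1}}-m_{v_a}&&(1\le a<q),\label{eq:type0}\\
&m_{j^*}-m_v-d_k&&(v\text{ a pivot with a $d_k$-partner }j).\label{eq:typek}
\end{align}
By \eqref{eq:diff}, each is an offset or a difference of two offsets, all of absolute value at most $11$. The bias of $g(\widehat p)$ could accumulate along long paths, so we reduce it as in \cite{BG}.

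Let $L=\lfloor cN/q\rfloor\asymp N/R$ with a small $c$, and let $l_*\ge0$ be least with $2^{l_*}L\ge\sqrt N$. Estimate an offset $o=g(p)$ by
\[
Z=g(\widehat p)+\sum_{l=1}^{l_*}2^{5l/4}\chi_l\Delta_l,\qquad
\Delta_l=g\Big(\frac{\widehat p_l'+\widehat p_l''}2\Big)-\frac{g(\widehat p_l')+g(\widehat p_l'')}2 .
\]
Here $\widehat p$ uses $L$ comparisons, $\widehat p_l'$ and $\widehat p_l''$ use $2^{l-1}L$ comparisons each, and $\chi_l$ is a Bernoulli variable with mean $2^{-5l/4}$. All of these are independent, also across the quantities measured. The comparisons for $\Delta_l$ are made only if $\chi_l=1$.

The expectations telescope: $\E Z$ is the expectation of $g$ at the frequencies of $2^{l_*}L$ comparisons. Taylor's formula gives $|\E Z-o|\lesssim N^{-1/2}$. It also gives $|\Delta_l|\lesssim|\widehat p_l'-\widehat p_l''|^2$, so $(\E\Delta_l^4)^{1/4}\lesssim1/(2^lL)$. The $l$th summand of $Z$ therefore has $L^4$ norm $\lesssim2^{15l/16}/(2^lL)$, which is summable in $l$. Since $\E(g(\widehat p)-o)^4\lesssim L^{-2}$, the errors $\zeta_e$ in the quantities \eqref{eq:type0} and \eqref{eq:typek} are independent and satisfy
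\begin{equation}\label{eq:zeta}
|\E\zeta_e|\lesssim N^{-1/2},\qquad\E\zeta_e^4\lesssim(R/N)^2 .
\end{equation}
Treating the mean and the centred part separately, we obtain for every fixed vector $w$
\begin{equation}\label{eq:fourth}
\E(w\cdot\zeta)^4\lesssim\big(|w|^2R/N\big)^2 .
\end{equation}

If $c$ is small, the terms $g(\widehat p)$ use at most $N/12$ comparisons in total. The number used by the corrections is a sum of independent variables bounded by $2\sqrt N$, with mean at most $N/12$. By Chernoff's bound it exceeds $N/4$ with probability at most $e^{-c'\sqrt N}\lesssim N^{-2}$. We give up in that case. As this event can be ignored, we may analyse the estimates without this cap.

Finally, estimate each difference $m_i-m_{i^*}$ by \eqref{eq:diff}, using $g(\widehat p)$ with $\lfloor N/(6n)\rfloor$ new comparisons per offset. The errors $\varepsilon_i$ satisfy $\E\varepsilon_i^2\lesssim n/N$. Altogether at most $N$ comparisons are made.

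\subsubsection{Least squares}

The quantities \eqref{eq:type0} and \eqref{eq:typek} are a known linear function $A$ of the numbers $m_v-m_{v_1}$ and $d_k$. Estimate these numbers by least squares, and add the estimate of $m_i-m_{i^*}$ to that of $m_{i^*}-m_{v_1}$. The result is $\widehat m_i$.

Let $Q=\lfloor\max m\rfloor$. Then $R/4\le Q\le R$ and $D_r\le R/16+1\le Q/4$. For $x\in I$, let $v(x)$ be a pivot whose strength is nearest to $x$. For a function $u$ on the pivots with $u(v_1)=0$, put $U(x)=u(v(x))$. We claim that for all such $u$ and all $\delta\in\R^r$,
\begin{equation}\label{eq:compare}
\cE(U,\delta)\lesssim|A(u,\delta)|^2 .
\end{equation}
Pivots at bounded distance are joined by boundedly many measurements \eqref{eq:type0}. This handles the terms of $\cE$ with $k=0$. Let $k\ge1$ and $x,x+D_k\in I$, and take $v=v(\max(x-4,0))$. Then $m_v\le\max(x,4)$, so $m_v+d_k\le\max m$. Thus $v$ has a measurement \eqref{eq:typek}, whose two pivots are at bounded distance from $x$ and $x+D_k$, respectively. It follows that $U(x+D_k)-U(x)-\delta_k$ is a signed sum of boundedly many coordinates of $A(u,\delta)$. These coordinates belong to pivots near $x$ or $x+D_k$, so each is used boundedly often. This proves \eqref{eq:compare}.

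Define the linear forms $\tau=\delta_r/D_r$ and $\psi_v=u(v)-U(0)-\tau m_v$. As before, $|u(v)-U(\lfloor m_v\rfloor)|\lesssim|A(u,\delta)|$. Lemma \ref{lem:energy}, \eqref{eq:compare} and $G\gtrsim1$ give
\[
\tau^2\lesssim|A(u,\delta)|^2/R,\qquad\psi_v^2\lesssim G\,|A(u,\delta)|^2 .
\]
The map $A$ is injective, since \eqref{eq:type0} determines $u$ and then \eqref{eq:typek} determines $\delta$. A linear form whose square is at most $K|A(u,\delta)|^2$ can be written as $w\cdot A(u,\delta)$, with $w$ in the range of $A$ and $|w|^2\le K$.

Now let $(u,\delta)$ be the error of least squares. Then $A(u,\delta)$ is the orthogonal projection of $\zeta$ onto the range of $A$, so such a form takes the value $w\cdot\zeta$. By \eqref{eq:fourth},
\[
\E\tau^4\lesssim N^{-2},\qquad\E\psi_v^2\lesssim RG/N .
\]
We have $\widehat m_i=U(0)-m_{v_1}+(1+\tau)m_i+e_i$, where
\[
e_i=\psi_{i^*}+\tau(m_{i^*}-m_i)+\varepsilon_i,\qquad\E e_i^2\lesssim(n+RG)/N .
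\]
If $|\tau|\le1/2$, the choice $\beta=1/(1+\tau)$ gives $\ell(\widehat m,m)\le\frac4n\sum_ie_i^2$. The event $|\tau|>1/2$ has probability $\lesssim N^{-2}$. This proves Theorem \ref{thm:main}(a). \qed

\subsection{The lower bound}

We use the matrix form of the van Trees inequality \cite{VT,GL}. In a regular model, let the Euclidean parameter $u$ have a compactly supported $C^1$ prior density with finite Fisher information matrix $J_0$. Let $J_1$ be the Fisher information of the data, averaged over the prior. Then every estimator $\widetilde u$ satisfies
\begin{equation}\label{eq:vt}
\E|\widetilde u-u|^2\ge\tr(J_0+J_1)^{-1}.
\end{equation}

\subsubsection{A Bayesian bound}

Distribute the objects among $q\le n$ \emph{sites}, with at least $n/(2q)$ objects at each. The objects at site $x$ get the strength $\mu(x)+u(x)$. Here $\mu\in\R^q$ is fixed and nonconstant, with centred version $\mu^\circ$. The vector $u$ lies in a subspace $W$ orthogonal to $\mu$ and to the constants.

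\begin{lemma}\label{lem:bayes}
Let $\mathcal A$ be a finite family of linear forms, and let
\[
K=\{u\in W:|a(u)|\le1/8\text{ for all }a\in\mathcal A\}.
\]
Suppose that every $u\in K$ satisfies $|u|\le|\mu^\circ|$ and gives strengths in $\cM(n,R)$. Then there is a prior on $K$ under which every procedure has $\E\ell\gtrsim q^{-1}\tr J_W^{-1}$, where
\begin{equation}\label{eq:J}
J(\xi)=C\sum_{a\in\mathcal A}a(\xi)^2+\E\sum_t\cI(z_t)\big(\xi(y_t)-\xi(x_t)\big)^2 .
\end{equation}
Here $x_t,y_t$ are the sites of the $t$th compared pair, and $z_t$ is its difference of strengths.
\end{lemma}

\begin{proof}
Let $\phi(t)=\max(1-64t^2,0)^3$, and take the prior density on $W$ proportional to $\prod_a\phi(a(u))$. It is $C^2$ and compactly supported. By integration by parts, its Fisher information is the form $\sum_a\E[h(a(u))]\,a(\xi)^2$, where $h=-(\log\phi)''$. On $(-1/8,1/8)$ the function $h$ is even and increasing in $|t|$, and $\int h\phi<\infty$.

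If $a$ does not vanish on $W$, the density of $a(u)$ is proportional to $\phi(t)\Psi(t)$, where $\Psi(t)$ is the integral of the other factors over the slice $a(u)=t$. The function $\Psi$ is even. It is also log-concave, because marginals of log-concave functions are log-concave \cite{PREKOPA}. So $\Psi$ is nonincreasing in $|t|$, and Chebyshev's integral inequality gives $\E h(a(u))\le\int h\phi/\int\phi$. Thus $J_0$ is at most the first term of \eqref{eq:J}.

The rule for choosing the pairs contributes factors to the likelihood that do not depend on $u$. The scores of the successive answers are martingale differences. Hence $J_1$ is the second term of \eqref{eq:J}.

It remains to turn $\widehat m$ into an estimator of $u$. Let $\overline m\in\R^q$ consist of the averages of $\widehat m$ over the sites. Write its orthogonal projection onto $\R\mu^\circ\oplus W$ as $\lambda\mu^\circ+w$. Let $\widetilde u$ be the point nearest to $w/\lambda$ in the ball of radius $|\mu^\circ|$ about the origin of $W$, with $\widetilde u=0$ if $\lambda=0$.

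For any $\alpha,\beta$, put $\epsilon=|\alpha\mathbf 1+\beta\overline m-\mu-u|$. Then $|\beta\lambda-1|\,|\mu^\circ|\le\epsilon$ and $|\beta w-u|\le\epsilon$. If $\epsilon\le|\mu^\circ|/2$, then $\beta\lambda\ge1/2$ and
\[
|\widetilde u-u|\le|w/\lambda-u|\le2\big(|\beta w-u|+|1-\beta\lambda|\,|u|\big)\le4\epsilon .
\]
Otherwise $|\widetilde u-u|\le2|\mu^\circ|\le4\epsilon$. By Jensen's inequality, the mean in \eqref{eq:loss} is at least $\epsilon^2/(2q)$. Therefore $\ell\ge|\widetilde u-u|^2/(32q)$, and \eqref{eq:vt} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}(b)}

\emph{The term $n/N$.} Take $q=n$, and let $\mu$ be an arithmetic sequence with range $3R/4$. Let $W$ be the orthogonal complement of $\mu$ and the constants, and let $\mathcal A$ consist of the coordinates. The assumptions of Lemma \ref{lem:bayes} hold. As $\cI$ is bounded, $\tr J_W\lesssim n+N\lesssim N$. Hence $\tr J_W^{-1}\ge(n-2)^2/\tr J_W\gtrsim n^2/N$, and the risk is $\gtrsim n/N$.

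This argument also applies when \eqref{eq:latent} itself is observed. In that case $\cI$ is the constant $\int f'^2/f$.

\emph{The term $RG/N$.} Let the set of sites be $I=\{0,\dots,Q\}$ with $Q=\lfloor3R/4\rfloor$, and let $\mu(x)=x$. Let $W$ consist of the $u$ that are orthogonal to $\mu$ and to the constants and satisfy $u(0)=u(Q)$. Let $\mathcal A$ consist of the forms $u(x+D_k)-u(x)$ with $0\le k\le r$ and $x,x+D_k\in I$. Every $u\in K$ satisfies $|u(y)-u(x)|\le|y-x|/8$. Hence $|u|\le|\mu^\circ|$, and the strengths have range $Q$ and gaps at most $9/8$. So Lemma \ref{lem:bayes} applies.

For $u\in K$ and $x<y$, let $z=y-x+u(y)-u(x)$ and $\rho=\dist(z,\cC)$. We claim that
\begin{equation}\label{eq:near}
\|y-x\|\lesssim1+\rho .
\end{equation}
As $z>0$, a nearest cut point is $0$ or some $d_k$. In the first case $\|y-x\|\le y-x\le8\rho/7$. In the second, put $D'=\min(D_k,Q)$ and $b=|y-x-D_k|\ge|y-x-D'|$. Some interval of length $D'$ with endpoints in $I$ contains $[x,y]$ or is contained in it. The values of $u$ at its endpoints differ by at most $1/8$. Therefore $|u(y)-u(x)|\le(1+b)/8$, and $\rho\ge b-1-(1+b)/8$. Since $\|y-x\|\le1+b$, we obtain \eqref{eq:near}.

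By \eqref{eq:near} and Lemma \ref{lem:model}(i), $\cI(z_t)\|y_t-x_t\|^2\lesssim1$ for every comparison, however its pair was chosen. The forms in $\mathcal A$ correspond to $O(R)$ pairs at step length $1$. So \eqref{eq:J} satisfies the assumption of Lemma \ref{lem:trace} with $S\lesssim R+N\lesssim N$. The risk is thus $\gtrsim R^{-1}\cdot R^2G/N=RG/N$. \qed

\subsubsection{Proof of Proposition \ref{prop:unit}}

Let $\mu\in\R^n$ be an arithmetic sequence with range $3R/4$, and let $m=(1+\tau)\mu\in\cM(n,R)$. One comparison has bounded Fisher information about $\tau$. Indeed, in a Thurstone motivated model the answer is a fixed function of $\mu_j-\mu_i+\eta/(1+\tau)$. The information in this variable is $\lesssim\int(1+xf'/f)^2f$, which is finite by \eqref{eq:F}. In Davidson's model the probabilities are proportional to $e^{-(1+\tau)b_k}$ with $\min_k b_k=0$, so the information is at most $\sum_kb_k^2e^{-7b_k/8}\lesssim1$.

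Let $1+\widehat\tau$ be the coefficient of the projection of $\widehat m$ onto $\mu^\circ$. With the prior proportional to $\phi$, inequality \eqref{eq:vt} gives $\E(\widehat\tau-\tau)^2\gtrsim1/N$. The loss with $\beta=1$ is at least $(\widehat\tau-\tau)^2|\mu^\circ|^2/n\gtrsim R^2(\widehat\tau-\tau)^2$. \qed

\subsection{Proofs for Section \ref{sec:eff}}

\subsubsection{The corollaries}

Real-valued answers were treated above. By Theorem \ref{thm:main}, it remains to evaluate $G$.

\emph{No threshold.} Here $V(t)=t+1$ and $T=R$, so $G\asymp R$.

\emph{One threshold.} For every $d_1$ we have $V(t)\le(2t+1)^2$. Since $V(T)=R+1$, it follows that $T\gtrsim\sqrt R$ and $G\gtrsim\log R$.

Now let $d_1\le R/16$ and $D=D_1$. For $t\ge1$,
\[
V(t)\asymp\min(t,D)\,\min(t,R/D).
\]
For the lower bound, count the distinct numbers $a_0+a_1D$ with $0\le a_0\le\min(t/2,D-1)$ and $0\le a_1\le\min(t/2,R/D-1)$. For the upper bound, use $|a_0|,|a_1|\le t$ and $-1\le a_1\le R/D+1$ when $t\le D$, and $V(t)\le1+\min(tD,R)$ when $t\ge D$.

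Put $a=\min(D,R/D)$ and $b=\max(D,R/D)$. Division with remainder gives $T\le2b$, and $V(T)=R+1$ gives $T\gtrsim b$. Therefore
\[
G\asymp\sum_{t\le T}\frac1{\min(t,a)}\asymp\log R+\frac ba\asymp\log R+\frac R{D^2}+\frac{D^2}R .
\]
This proves Corollary \ref{cor:three} and the cases $s=3,4$ of Corollary \ref{cor:options}.

\emph{At least two thresholds.} Deleting a threshold cannot increase $V$ or decrease $T$, so it cannot decrease $G$. We may thus assume $r=2$, $D_1\asymp R^{1/3}$ and $D_2\asymp R^{2/3}$. Two divisions with remainder give $T\lesssim R^{1/3}$. For $t\le cR^{1/3}$, the numbers $a_0+a_1D_1+a_2D_2$ with $0\le a_k\le t/3$ are distinct and at most $R$. As $V$ is nondecreasing, $V(t)\gtrsim t^3$ for all $t\le T$. Hence $G\lesssim\sum_tt^{-2}\lesssim1$. \qed

\subsubsection{Proof of Theorem \ref{thm:mle}}

Take $R=n$ and $Q=n-1$, and label each object by its strength in $I$. Let $\Phi(u,\delta)$ be the Fisher information of one round in the direction $(u,\delta)$ of the parameters $(m,d)$.

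By Lemma \ref{lem:model}(ii), an offset of absolute value below $100$ equals $g(p)$ in a neighbourhood of the true parameters. The square of its derivative is therefore $\lesssim\sum_k\dot p_k^2\le\sum_k\dot p_k^2/p_k$, which is the contribution of that pair to $\Phi$. For $k\ge1$, the term $u(x+D_k)-u(x)-\delta_k$ is the derivative of such an offset. So is $u(x+1)-u(x)$ if $s$ is even. If $s$ is odd, it is a difference of two such derivatives, by \eqref{eq:diff} with $(j,\gamma)=(x+D_1+1,d_1)$ or $(x-D_1,-d_1)$, whichever has $j\in I$. Each pair is used boundedly often. Hence
\begin{equation}\label{eq:Phi}
\Phi(u,\delta)\gtrsim\cE(u,\delta).
\end{equation}

In particular, $\Phi$ is positive definite once the mean of the strengths is fixed. The log-likelihood is concave in $(m,d)$. This is proved in \cite{PRATT} for log-concave $f$, and Davidson's model is an exponential family in these parameters. By the standard theory for independent repetitions, with probability tending to one there is a consistent strict local maximum, and $\sqrt L$ times its error converges in distribution to a centred Gaussian vector $(u,\delta)$ with covariance $\Phi^{-1}$. By concavity, this point is the unique global maximum.

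Let $\Pi$ be the orthogonal projection onto the orthogonal complement $W$ of $m$ and the constants. The residual of the regression of $m$ on $\mathbf 1$ and $\widehat m$ equals the residual of $m-\widehat m$, and the slope tends to $1$. Therefore $L\,\ell(\widehat m,m)$ converges in distribution to $|\Pi u|^2/n$.

By Lemma \ref{lem:energy} and \eqref{eq:Phi}, the square of the linear form $u(x)-u(0)-\tau x$ is $\lesssim G\,\Phi(u,\delta)$. Its variance is thus $\lesssim G$. Since $|\Pi u|^2\le\sum_x(u(x)-u(0)-\tau x)^2$, we get $\E|\Pi u|^2/n\lesssim G$.

Conversely, a diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. So $\E|\Pi u|^2\ge\tr J_W^{-1}$, where
\[
J(\xi)=\Phi(\xi,0)=\sum_{x<y}\cI(y-x)(\xi(y)-\xi(x))^2 .
\]
For integers $z$ we have $\|z\|\le2+\dist(z,\cC)$. Lemma \ref{lem:model}(i) then gives $\sum_{x<y}\cI(y-x)\|y-x\|^2\lesssim n$. By Lemma \ref{lem:trace}, $\E|\Pi u|^2/n\gtrsim G$. The last sentence of the theorem follows from the evaluation of $G$ above; for bounded $n$ it follows from $1\lesssim G\le n$. \qed

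\end{document}
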